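\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vphi}{\widetilde{\boldsymbol{\phi}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Online Sparse PCA at Every Sparsity Level: Dynamics over Exponentially Long Times and a Sharp Phase Transition}
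\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Lu described Oja's method with an element-wise nonlinearity by a nonlinear PDE, for signals with a fixed fraction of nonzero entries and for a number of samples proportional to the dimension $p$. We extend this scaling limit in both respects. Adding one ODE to the PDE gives a limit that is valid for every signal, down to a single nonzero entry, with an exponentially small probability of error. For iterative soft thresholding we then prove that the convergence is uniform over $e^{cp}$ samples, a horizon that is optimal up to the value of $c$. This holds for every signal and every start when the signal-to-noise ratio is at most an explicit value $\omega_c$, and the estimate then becomes uninformative. Above $\omega_c$ it holds whenever the initial cosine similarity exceeds an explicit multiple of the mean absolute entry of the signal, and the limit then approaches an informative steady state exponentially fast. For signals with $o(p)$ nonzero entries, these conditions are also necessary, and $\omega_c$ is the exact location of the phase transition. For all sufficiently sparse signals, we also identify the limit obtained by letting time tend to infinity first.
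\end{abstract}

\section{Introduction}

In the spiked covariance model \cite{Johnstone}, one observes independent vectors
\begin{equation}\label{eq:spiked}
\vy_k=\sqrt{\frac{\omega}{p}}\,c_k\vxi+\va_k,\qquad k=1,2,\ldots,
\end{equation}
where $\vxi\in\R^p$ is the unknown signal, $c_k\sim\mathcal N(0,1)$, $\va_k\sim\mathcal N(0,I_p)$, and $\omega>0$ is the signal-to-noise ratio (SNR). We ask what an online estimator of a sparse $\vxi$ does when $p$ is large and the stream is very long.

Sparsity is the usual remedy for the inconsistency of principal component analysis (PCA) in high dimensions \cite{JL}, and error bounds are known for several streaming algorithms that exploit it \cite{YX,KS}. Wang and Lu \cite{WL} gave an exact description of one such algorithm, in which each step of Oja's method \cite{Oja} is followed by an element-wise nonlinearity. Let $\vx_k$ be the $k$th estimate and put
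\begin{equation}\label{eq:emp}
\mu_t^p=\frac1p\sum_{i=1}^p\delta_{(x^i_{\lfloor pt\rfloor},\,\xi^i)},\qquad
Q_t^p=\frac1p\,\vx_{\lfloor pt\rfloor}^T\vxi .
\end{equation}
Their main theorem, announced without proof, says that $\mu_t^p$ converges weakly to the solution of a nonlinear PDE when the entries of $\vxi$ are drawn from a fixed prior. They also solved the stationary equation for soft thresholding and located a phase transition numerically.

Wang, Mattingly and Lu \cite{WML} developed a proof of such limits for Lipschitz nonlinearities under fourth-moment bounds. They checked its hypotheses for regression and stated the result for PCA. Related limits on bounded time intervals appear in \cite{WEL,BGJ,DD}. For Oja's method without a nonlinearity, Dey \cite{Dey} follows the cosine similarity from a random start over order $p\log p$ samples.

For the sparse algorithm, the theory in \cite{WL,WML} has two restrictions. First, it needs a positive fraction of nonzero entries. If there are only $o(p)$ of them, the signal disappears from the weak limit of $\mu^p_t$. Second, it covers only $O(p)$ samples. It does not show that the PDE approaches a steady state, or that the algorithm stays near one.

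In this paper, we remove the first restriction for all bounded, almost everywhere continuous nonlinearities (Theorem~\ref{thm:finite}). Our main result (Theorem~\ref{thm:main}) addresses the second. For soft thresholding it gives convergence uniformly over $e^{cp}$ samples, together with the long-time behavior on both sides of an explicit threshold. Above the threshold it requires a lower bound on the initial cosine similarity, which reduces to the assumption $Q_0\neq0$ of \cite{WL} at sublinear sparsity. Theorem~\ref{thm:beyond} describes what happens at still longer times.

The main obstacle is that the diffusion coefficient of the PDE depends on the solution, and that the drift need not be confining. The coupling argument for convex mean-field models \cite{Malrieu} therefore does not apply directly. We use the homogeneity of the $\ell_1$ penalty to make the noise constant, and we find a Lyapunov function in the new variables. The passage from exponential finite-time bounds to long horizons follows Bena\"im and Weibull \cite{BW}.

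Section~\ref{sec:alg} specifies the algorithm. Section~\ref{sec:limit} states the results and proves the limit on bounded intervals. Section~\ref{sec:steady} treats the steady states and the phase transition, and completes the proofs.

\section{The Online Algorithm}\label{sec:alg}

The signal $\vxi$ and the initial estimate $\vx_0$ are arbitrary deterministic vectors of norm $\sqrt p$. Thus $Q^p_t$ in \eqref{eq:emp} is the cosine similarity. Given a step size $\tau>0$ and a function $\phi:\R\to\R$, the algorithm of \cite{WL} is
\begin{equation}\label{eq:alg}
\widetilde\vx_k=\vx_{k-1}+\frac{\tau}{p}\,\vy_k\vy_k^T\vx_{k-1},\qquad
\vx_k=\sqrt p\,\frac{\eta(\widetilde\vx_k)}{\norm{\eta(\widetilde\vx_k)}},\qquad
\eta(x)=x-\frac{\phi(x)}{p},
\end{equation}
with $\eta$ applied to each entry. We assume that $\phi$ is Borel, bounded, and continuous outside a Lebesgue-null set. Functions of linear growth are treated in Remark~\ref{rem:growth}.

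Except in Theorem~\ref{thm:beyond}, the data need not be Gaussian. We only assume that the pairs $(c_k,\va_k)$ are i.i.d., and that $c_k,a_k^1,\ldots,a_k^p$ are independent with mean zero, variance one, and sub-Gaussian norms bounded uniformly in $p$. Nothing changes if $\omega$ in \eqref{eq:spiked} is replaced by a sequence $\omega_p\to\omega$. The i.i.d.\ signals of \cite{WL} are therefore included: condition on $\vxi$ and absorb $\norm{\vxi}^2/p$ into the SNR.

\begin{example}
The choice $\phi(x)=\beta\sgn(x)$, with $\beta>0$ and $\sgn(0)=0$, corresponds to an $\ell_1$ penalty. As in \cite{WL}, we call it Oja's algorithm with iterative soft thresholding (OIST).
\end{example}

\section{Dynamics in High Dimensions: Limits at Every Sparsity Level}\label{sec:limit}

\subsection{The Limiting Equations}

A vanishing fraction of the coordinates can carry a positive share of $Q_t^p$. We therefore keep the cosine similarity as a separate variable. Write $\ip{f,\mu}=\int f\,d\mu$. Let $\Z$ be the set of pairs $z=(\mu,Q)$, with $\mu$ a probability measure on $\R^2$ and $Q\in[-1,1]$, such that
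\begin{equation}\label{eq:defect}
\begin{pmatrix}1-\ip{x^2,\mu}&Q-\ip{x\xi,\mu}\\ Q-\ip{x\xi,\mu}&1-\ip{\xi^2,\mu}\end{pmatrix}\succeq0 .
\end{equation}
Give $\Z$ the metric $d(z,z')=W_1(\mu,\mu')+|Q-Q'|$, where $W_1$ is the Wasserstein distance. Bounded second moments and Fatou's lemma show that $\Z$ is compact. The state of the algorithm is $z_t^p=(\mu_t^p,Q_t^p)\in\Z$.

For $z\in\Z$, set
\[
\alpha=\tau\omega,\quad g_0=\frac{\tau^2}{2},\quad g(Q)=g_0(1+\omega Q^2),\quad
R=\ip{x\phi(x),\mu},\quad S=\ip{\xi\phi(x),\mu},\quad \lambda=\alpha Q^2+g(Q)-R .
\]
A \emph{solution} is a continuous path $(\mu_t,Q_t)$ in $\Z$ such that, for all $f\in C_c^\infty(\R^2)$,
\begin{align}
\ip{f,\mu_t}&=\ip{f,\mu_0}+\int_0^t\big\langle(\alpha Q_s\xi-\phi(x)-\lambda_sx)\,\partial_xf+g(Q_s)\,\partial_x^2f,\ \mu_s\big\rangle\,ds,\label{eq:pde}\\
Q_t&=Q_0+\int_0^t\big[(\alpha-\lambda_s)Q_s-S_s\big]\,ds.\label{eq:ode}
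\end{align}
The $\xi$-marginal $\pi$ of $\mu_t$ does not change with time. We measure sparsity by
\[
\ell=\int|\xi|\,d\pi .
\]
A signal with at most $\rho p$ nonzero entries has $\ell\le\sqrt\rho$. In particular, $\ell=0$ in the limit if there are $o(p)$ nonzero entries.

\subsection{The Main Convergence Results}

\begin{theorem}\label{thm:finite}
From each $z\in\Z$ there is exactly one solution $\Theta_tz$ of \eqref{eq:pde}--\eqref{eq:ode}, and it is jointly continuous in $(t,z)$. For all $T,\varepsilon>0$ there is $c>0$ such that, for all large $p$ and all $\vxi,\vx_0$,
\[
\PP\Big(\sup_{t\le T}d(z_t^p,\Theta_tz_0^p)>\varepsilon\Big)\le e^{-cp}.
\]
\end{theorem}

\begin{remark}
In \cite{WL} one has $\int\xi^2d\pi=1$. Then \eqref{eq:defect} forces $Q_t=\ip{x\xi,\mu_t}$, and \eqref{eq:pde} is the PDE of that paper. By compactness, weak convergence of $\mu_0^p$ then implies convergence of $z_0^p$.
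\end{remark}

We now turn to OIST. For $\lambda\ge0$ and $g>0$, let $m(\lambda,g)$ be the second moment of the density proportional to $\exp(-(\beta|x|+\lambda x^2/2)/g)$. It is continuous, strictly decreasing in $\lambda$ and strictly increasing in $g$. Also $m(0,g)=2g^2/\beta^2$ and $\lambda m(\lambda,g)<g$. Define
\begin{equation}\label{eq:wc}
\omega_c=\inf\{\omega>0:\ m(\tau\omega,g_0)<1\}.
\end{equation}
If $\beta\ge\tau^2/\sqrt2$, then $\omega_c=0$. Otherwise $m(\tau\omega_c,g_0)=1$ and $0<\omega_c<\tau/2$. For $\omega>\omega_c$, the equation
\begin{equation}\label{eq:Qbar}
\bar Q^2+m\big(\alpha,g(\bar Q)\big)=1
\end{equation}
has a unique root $\bar Q\in(0,1)$, and we put
\begin{equation}\label{eq:K}
\bar r=\sqrt{1-\bar Q^2},\qquad M=\sqrt{1+\omega}+\frac{\beta^2}{\alpha g_0},\qquad
K=\frac{1200\,\beta M}{\alpha\,\bar Q^{9}\,\bar r^{2}} .
\end{equation}

\begin{theorem}\label{thm:main}
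Consider OIST with any $\tau,\beta,\omega>0$, and let $z_0^p\to z_0=(\mu_0,Q_0)$. Suppose that either
\[
\text{(i)}\quad\omega\le\omega_c,\qquad\text{or}\qquad\text{(ii)}\quad\omega>\omega_c\ \text{ and }\ |Q_0|>K\ell .
\]
Then for every $\varepsilon>0$ there is $c>0$ such that, for all large $p$,
\begin{equation}\label{eq:main}
\PP\Big(\sup_{0\le t\le e^{cp}}d(z_t^p,\Theta_tz_0)>\varepsilon\Big)\le e^{-cp}.
\end{equation}
Moreover, $\Theta_tz_0$ converges to a steady state $z_*=(\mu_*,Q_*)$ as $t\to\infty$.

In case (i), $Q_*=0$, the variables $x$ and $\xi$ are independent under $\mu_*$, and $z_*$ depends only on $\pi$.

In case (ii), $z_*$ depends only on $\pi$ and the sign of $Q_0$. It satisfies $|Q_*|\ge0.99\,\bar Q$, with $|Q_*|=\bar Q$ if $\ell=0$, and
\begin{equation}\label{eq:rate}
d(\Theta_tz_0,z_*)\le C\,|Q_0|^{-1/2}\,e^{-\alpha\bar Q^2t/9},\qquad C=C(\tau,\beta,\omega).
\end{equation}
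\end{theorem}

\begin{remark}
No signal admits an informative steady state when $\omega\le\omega_c$, while every sufficiently sparse signal admits an attracting one when $\omega>\omega_c$. So the critical SNR observed in \cite{WL} is at least $\omega_c$ for every prior, and it tends to $\omega_c$ as the fraction of nonzero entries tends to zero.
\end{remark}

\begin{example}
The experiments in \cite{WL} use $\tau=0.5$ and $\beta=0.27>\tau^2/\sqrt2$, so that $\omega_c=0$. With $o(p)$ nonzero entries and $Q_0\neq0$, OIST then reaches the cosine similarity $\pm\bar Q\ne0$ at every positive SNR. Oja's method with the same step size needs $\omega>\tau/2=0.25$ \cite{WL}.
\end{example}

\begin{remark}
Condition (ii) is not limited to sparse signals. As $\beta\to0$ with $\omega>\tau/2$, we have $\bar Q^2\to(\omega-\tau/2)/(\omega(1+\tau/2))$ and $K=O(\beta)$. As $\omega\to\infty$, we have $\bar Q^2\to1/(1+\tau/2)$ and $K=O(\omega^{-1/2})$. In either limit, (ii) eventually holds for every prior and every fixed $Q_0\neq0$. The constant $K$ is far from optimized. When $\ell>0$, $\omega>\omega_c$ and $|Q_0|\le K\ell$, a range that includes the simulations of \cite{WL}, we do not prove \eqref{eq:main}.
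\end{remark}

The next result shows that the horizon in \eqref{eq:main} has the right order, and that for $\ell=0$ the hypotheses of Theorem~\ref{thm:main} are necessary. It also lets $t\to\infty$ before $p\to\infty$, with no condition on the start.

\begin{theorem}\label{thm:beyond}
Consider OIST with Gaussian data and $\omega>\omega_c$.
\begin{enumerate}
\item[(a)] In case (ii) of Theorem~\ref{thm:main}, $\PP(\sup_{t\le e^p}|Q_t^p-Q_t|>\varepsilon)\to1$ for some $\varepsilon>0$.
\item[(b)] If $z_0^p\to z_0$ with $\ell=0$ and $Q_0=0$, then $Q_t\equiv0$, but $\PP(\sup_{t\le e^{cp}}|Q_t^p|\ge\bar Q/2)\to1$ for every $c>0$.
\item[(c)] There is $\ell_0=\ell_0(\tau,\beta,\omega)>0$ with the following property. Let the empirical law of the entries of $\vxi$ converge to $\pi$, with $\ell<\ell_0$, and let $z_*^\pm$ be the two steady states of case (ii). For every $\varepsilon>0$ there is $c>0$ such that, for all large $p$ and every $\vx_0$,
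\[
\limsup_{t\to\infty}\ \PP\Big(\min_\pm d(z_t^p,z_*^\pm)>\varepsilon\Big)\le e^{-cp}.
\]
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:finite}}

\emph{Step 1: one update.} Fix $f\in C_c^\infty(\R^2)$ and a small $\delta>0$. Constants denoted by $C$ or hidden in $O(\cdot)$ do not depend on $\delta,p,\vxi,\vx_0$, while $c$ may depend on $\delta$. Drop the index $k$, write the update as $\vx\mapsto\vx^+$, and put
\[
s=\vy^T\vx/\sqrt p,\qquad w=1+c_k^2+s^2,\qquad\vphi=\phi(\widetilde\vx),\qquad
\Lambda=(\tau+\tau^2/2)s^2-\vx^T\vphi/p .
\]
By sub-Gaussian tails, Bernstein's inequality and a union bound, the following hold at all steps $k\le pT$, outside an event of probability $e^{-cp}$:
\begin{equation}\label{eq:good}
w\le\delta^2p,\qquad
\Big|\frac1p\sum_ib_i\big((a^i)^2-1\big)\Big|\le\delta,\qquad
\frac1p\sum_i(a^i)^2\min(1,\delta|a^i|)\le C\delta .
\end{equation}
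The middle bound is taken both for $b_i=1$ and for $b_i=\partial_x^2f(x^i,\xi^i)$.

On \eqref{eq:good} we have $\norm{\vy}^2/p=1+O(\delta)$ and $\norm{\widetilde\vx-\vx}=O(\delta\sqrt p)$. Since $\eta(\widetilde\vx)=\vx+\tau s\vy/\sqrt p-\vphi/p$, we get $\norm{\eta(\widetilde\vx)}^2=p+2\Lambda+O(\delta w)$. With errors measured in Euclidean norm, it follows that
\begin{equation}\label{eq:incr}
\boldsymbol\Delta:=\vx^+-\vx=\frac{\tau s}{\sqrt p}\,\vy-\frac{\vphi+\Lambda\vx}{p}+O\Big(\frac{\delta w}{\sqrt p}\Big)
=\frac{\tau s}{\sqrt p}\,\va+O(\delta\sqrt w).
\end{equation}
Expand $\sum_if(x^i+\Delta^i,\xi^i)$ to second order. The remainder is at most $C\sum_i\min(|\Delta^i|^3,|\Delta^i|^2)$. This is $O(\delta w)$, by the last form in \eqref{eq:incr} and the last bound in \eqref{eq:good}. With $\vf'=(\partial_xf(x^i,\xi^i))_i$, we obtain
\begin{align*}
p\,\ip{f,\mu^+-\mu}&=\frac{\tau s\,\vy^T\vf'}{\sqrt p}-\frac{(\vphi+\Lambda\vx)^T\vf'}{p}+\frac{\tau^2s^2}{2}\ip{\partial_x^2f,\mu}+O(\delta w),\\
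p\,(Q^+-Q)&=\frac{\tau s\,\vy^T\vxi}{\sqrt p}-\frac{(\vphi+\Lambda\vx)^T\vxi}{p}+O(\delta w).
\end{align*}

If $\vb$ is determined by the past and $\norm{\vb}=O(\sqrt p)$, then $s\,\vy^T\vb/\sqrt p$ has bounded conditional sub-exponential norm and conditional mean $(\vx+\omega Q\vxi)^T\vb/p$. We replace these products by their means for $\vb=\vf',\vxi,\vx$; the last one is $s^2$. By Bernstein's maximal inequality for martingales, this changes the accumulated increments by $O(\delta)$, and $p^{-1}\sum_kw_k\le C$, again outside probability $e^{-cp}$. We conclude that $z_t^p$ satisfies \eqref{eq:pde}--\eqref{eq:ode} on $[0,T]$ up to an error $O(\delta)$, except that $\phi$ is evaluated at $\widetilde x_k^i$ instead of $x_{k-1}^i$.

\emph{Step 2: limit points.} Let $z_0^p\to z$ along a sequence of dimensions, and fix a countable dense family in $C_c^\infty(\R^2)$. Call a sequence of outcomes, one for each $p$, \emph{regular} if the errors in Step~1 tend to zero for each function in the family and $\max_k\norm{\widetilde\vx_k-\vx_{k-1}}=o(\sqrt p)$. Letting $\delta\to0$ slowly, we can choose a regular sequence inside any events of probability $e^{-o(p)}$.

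Along a regular sequence, $Q_t^p$ and each $\ip{f,\mu_t^p}$ are Lipschitz in $t$, uniformly in $p$, up to $o(1)$. These quantities separate the points of the compact space $\Z$. Hence a subsequence of the paths converges uniformly to a continuous path $(\mu_t,Q_t)$. Bounding the drift terms gives
\[
\int_0^Tg(Q_t)\ip{\partial_x^2f,\mu_t}\,dt\le\ip{f,\mu_T-\mu_0}+C\norm{\partial_xf}_\infty ,
\]
with $C$ independent of $f$. Apply this to cutoffs of the function $f(x)$ with $f(0)=f'(0)=0$ and $f''=\psi$, where $0\le\psi\in C_c^\infty(\R)$. We get $\int_0^T\ip{\psi(x),\mu_t}\,dt\le C\int\psi$. The discontinuities of $\phi$ therefore have measure zero under $dt\,\mu_t$.

Consequently the empirical averages of $\phi(\widetilde x)\partial_xf$, $x\phi(\widetilde x)$ and $\xi\phi(\widetilde x)$ converge, weakly as bounded functions of $t$, to $\ip{\phi\,\partial_xf,\mu_t}$, $R_t$ and $S_t$. Here bounded second moments give uniform integrability. The factors multiplying these averages converge uniformly, so the limit is a solution.

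\emph{Step 3: uniqueness.} We use the superposition principle \cite[Thm.~2.5]{Trevisan}. It states that a weakly continuous curve of probability measures solving a linear Fokker--Planck equation, with Borel coefficients integrable against $dt\,\mu_t$, is the family of marginals of a weak solution of the associated SDE. So in any solution, $\mu_t$ is the law of $(X_t,\xi)$, where
\begin{equation}\label{eq:sde}
dX_t=\big(\alpha Q_t\xi-\phi(X_t)-\lambda_tX_t\big)\,dt+\sqrt{2g(Q_t)}\,dB_t .
\end{equation}

Take two solutions with the same initial state, and run each on its own clock $u=\int_0^tg(Q_s)\,ds$. Both diffusion coefficients become $\sqrt2$. Let $D_u=|Q_u-Q'_u|+|R_u-R'_u|+|S_u-S'_u|$. The drifts have linear growth and differ by at most $CD_u(1+|x|+|\xi|)$. By Girsanov's theorem, the relative entropy satisfies $H(\mu_u|\mu'_u)\le C\int_0^uD^2$.

Cauchy--Schwarz and the bound $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\le H(\mu|\mu')$ give
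\[
\ip{F,\mu-\mu'}^2\le2\ip{F^2,\mu+\mu'}\,H(\mu|\mu').
\]
Use this with $F=x\phi$ and $F=\xi\phi$, and use \eqref{eq:ode} for $Q$. Then $D_u^2\le C\int_0^uD^2$, so $D\equiv0$. The laws and the clocks therefore agree.

\emph{Step 4: conclusion.} Every $z=(\mu,Q)\in\Z$ is a limit of initial states. To see this, choose $p-2$ points whose empirical law tends to $\mu$ together with its second moments, realize the matrix \eqref{eq:defect} by two coordinates of size $O(\sqrt p)$, and normalize. Steps~2 and~3 thus give existence and uniqueness.

They also show that if $z_0^p\to z$, then $\PP(\sup_{t\le T}d(z_t^p,\Theta_tz)>\varepsilon)$ decays exponentially. Otherwise, along a subsequence, these events would contain a regular sequence, and its limit would be a second solution.

If $z_n\to z$, choose dimensions $p_n\to\infty$ and initial states whose paths stay within $1/n$ of $\Theta_tz_n$ on $[0,T]$ with probability at least $1/2$. These paths converge in probability to $\Theta_tz$, which proves continuity. Finally, if the stated bound were not uniform in $(\vxi,\vx_0)$, a convergent subsequence of violating initial states would contradict the exponential decay and the continuity just proved. \hfill$\blacksquare$

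\begin{remark}\label{rem:growth}
Suppose that $\phi$ satisfies only $|\phi(x)|\le C(1+|x|)$ in place of boundedness. Let $z_0^p\to z_0$, where $\ip{x^2,\mu_0}=\ip{\xi^2,\mu_0}=1$ and $\mu_0$ has finite fourth moments. Then the solution from $z_0$ is still unique, and $\PP(\sup_{t\le T}d(z_t^p,\Theta_tz_0)>\varepsilon)$ still decays exponentially. Step~1 is unchanged. In Step~2, $\xi^2$ is uniformly integrable, so the only change is that the average of $x\phi(\widetilde x)$ tends along a subsequence to $R_t+e_t$, where $|e_t|\le CJ_t$ and $J_t=1-\ip{x^2,\mu_t}$. The limit solves \eqref{eq:pde} with $\lambda-e$ in place of $\lambda$. Testing with cutoffs of $x^2$ gives $\dot J=-2\lambda J-2e(1-J)$, so $J\equiv0$ and $e\equiv0$. In Step~3, \eqref{eq:sde} propagates the fourth moments, which keeps $\ip{F^2,\mu_t}$ bounded on $[0,T]$.
\end{remark}

\section{Steady States and the Phase Transition}\label{sec:steady}

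From now on $\phi=\beta\sgn$. Put $\sigma=\beta\ell$, so that $|S|\le\sigma$. The drift in \eqref{eq:sde} is one-sided Lipschitz, so pathwise uniqueness holds and solutions are strong. We may therefore drive several of them by one Brownian motion.

It is convenient to restore the unit norms that are lost in the weak limit. Write the matrix \eqref{eq:defect} at time zero as the Gram matrix of two vectors $x_0^\circ,\xi^\circ\in\R^2$, and let $\dot x^\circ=\alpha Q\xi^\circ-\lambda x^\circ$. In the Hilbert space $L^2(\PP)\oplus\R^2$, whose inner product we denote by a dot, set
\[
\bX_t=(X_t,x_t^\circ),\qquad\be=(\xi,\xi^\circ).
\]
Then $\norm{\be}=1$, and It\^o's formula gives
\[
\frac{d}{dt}\,\bX\cdot\be=\alpha Q-S-\lambda\,\bX\cdot\be,\qquad
\frac12\frac{d}{dt}\norm{\bX}^2=\alpha Q\,\bX\cdot\be-R+g-\lambda\norm{\bX}^2 .
\]
These linear equations show that $\bX_t\cdot\be=Q_t$ and $\norm{\bX_t}=1$ for all $t$. Two states represented with the same $\be$ satisfy $d(z,z')\le2\norm{\bX-\bX'}$.

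\subsection{Above the Threshold}

We first construct a steady state, in the Boltzmann form found in \cite{WL}:
\begin{equation}\label{eq:gibbs}
P(x\,|\,\xi)\propto\exp\Big(\frac{\alpha Q\xi x-\beta|x|-\lambda x^2/2}{g(Q)}\Big).
\end{equation}
Under this law $|x|$ is stochastically increasing in $|\xi|$, since its likelihood ratio is a ratio of hyperbolic cosines and is increasing.

\begin{lemma}\label{lem:exist}
Let $\omega>\omega_c$ and $K\ell<1$. There is a steady state $z_*(\pi)$ with marginal $\pi$ and conditional density \eqref{eq:gibbs}, whose parameters satisfy
\[
Q_*\ge0.99\,\bar Q,\qquad r_*:=\sqrt{1-Q_*^2}\ge0.9\,\bar r,\qquad\alpha/2\le\lambda_*\le\alpha .
\]
If $\ell=0$, then $Q_*=\bar Q$.
\end{lemma}

\begin{IEEEproof}
The hypothesis gives $\sigma\le\alpha\bar Q^3\bar r^2/100$. Consider the rectangle
\[
0.99\,\bar Q\le Q\le1,\qquad\alpha-\sigma/(0.99\,\bar Q)\le\lambda\le\alpha ,
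\]
on which $\lambda\ge\alpha/2$. Compute $R$ and $S$ from \eqref{eq:gibbs} and $\pi$. They are continuous in $(Q,\lambda)$, and $0\le S\le\sigma$.

Let $R^0$ be the value of $R$ for $\xi=0$. Integration by parts gives $R^0=g-\lambda m(\lambda,g)$. Since $R^0$ decreases in $\lambda$, the product $\lambda m(\lambda,g)$ increases in $\lambda$. We also have $0\le R-R^0\le\sigma\alpha/\lambda\le2\sigma$. For the upper bound, note that the diffusions with and without the constant force $\alpha Q\xi$, given the same start and noise, stay within $\alpha|\xi|/\lambda$ of each other. Define
\[
F_1=(\alpha-\lambda)Q-S,\qquad
F_2=\alpha Q^2+g-R-\lambda=\alpha Q^2-\lambda+\lambda m(\lambda,g)-(R-R^0).
\]
Then $F_1\ge0$ at the lower end of the range of $\lambda$, and $F_1\le0$ at the upper end. At $Q=0.99\,\bar Q$ we have $\lambda m\le\alpha\bar r^2$, so $F_2\le-0.0199\,\alpha\bar Q^2+\sigma/(0.99\,\bar Q)<0$. For $Q\ge\bar Q$ we have $m\ge\bar r^2$, so
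\begin{equation}\label{eq:F2}
F_2\ge\lambda\big(\bar r^2-(1-Q^2)\big)-2\sigma ,
\end{equation}
which is positive at $Q=1$. The Poincar\'e--Miranda theorem gives a common zero $(Q_*,\lambda_*)$. If $\sigma=0$, this zero is $(\bar Q,\alpha)$. Either $Q_*\le\bar Q$, or \eqref{eq:F2} gives $r_*^2\ge\bar r^2-4\sigma/\alpha$. In both cases $r_*\ge0.9\,\bar r$.

Let $X_*$ have the conditional law \eqref{eq:gibbs} with these parameters, and put $\bX_*=(X_*,\alpha Q_*\xi^\circ/\lambda_*)$, where $|\xi^\circ|^2=1-\int\xi^2d\pi$. Integration by parts gives $\lambda_*\bX_*\cdot\be=\alpha Q_*-S_*$ and $\lambda_*\norm{\bX_*}^2=\alpha Q_*\bX_*\cdot\be-R_*+g(Q_*)$. Since $F_1=F_2=0$, we get $\bX_*\cdot\be=Q_*$ and $\norm{\bX_*}=1$. The state therefore lies in $\Z$, and it is a constant solution.
\end{IEEEproof}

The next estimate says that coordinates carrying a strong signal rarely lie near the discontinuity of $\phi$.

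\begin{lemma}\label{lem:ball}
If $Y$ has density proportional to $\exp(hy-\beta|y|-\kappa y^2/2)$ with $\kappa>0$, then $|h|\,\PP(|Y|\le u)\le3(\beta^2+\kappa)\,u$ for all $u\ge0$.
\end{lemma}

\begin{IEEEproof}
Let $I=\int_0^\infty e^{-\beta y-\kappa y^2/2}dy$. For $h=0$, integration by parts gives $1/I=\beta+\kappa\EE|Y|$ and $\kappa\EE Y^2\le1$. By the stochastic monotonicity above, $\PP(|Y|\le u)\le u/I\le(\beta+\sqrt\kappa)u$ for every $h$.

Now take $h\ge0$. The density increases up to $y_0=(h-\beta)_+/\kappa$, so $y_0\PP(|Y|\le u)\le2u$. Since $h\le\beta+\kappa y_0$, we get $h\,\PP(|Y|\le u)\le(\beta^2+\beta\sqrt\kappa+2\kappa)u$.
\end{IEEEproof}

\begin{proposition}\label{prop:above}
Let $\omega>\omega_c$, $K\ell<1$ and $Q_0>\bar QK\ell/2$. Then \eqref{eq:rate} holds with $z_*=z_*(\pi)$.
\end{proposition}

\begin{IEEEproof}
A star denotes a steady-state value, and $\delta F=F-F_*$ for any quantity $F$. Put
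\[
Q_{\min}=\frac{22M\sigma}{\alpha Q_*^5r_*}.
\]
By \eqref{eq:K} and Lemma~\ref{lem:exist}, the hypothesis implies
\begin{equation}\label{eq:room}
Q_0Q_*^3/21>Q_{\min}.
\end{equation}
We work up to the first time at which $Q_t=Q_{\min}$. Step~4 shows that this time is infinite.

\emph{Step 1: making the noise constant.} Let $\bY=\bX/g(Q)$, and use the clock $ds=dt/g(Q)$. A prime denotes $d/ds$. Because $\sgn$ is invariant under dilations, the $L^2$ component of $\bY$ satisfies
\begin{equation}\label{eq:Y}
dY=(\alpha Q\xi-\beta\sgn Y-\kappa Y)\,ds+\sqrt2\,dW,\qquad\kappa=g\lambda+g'/g .
\end{equation}
The $\R^2$ component satisfies the same equation without the sign and noise terms. Let $\bY_*$ be the stationary process with one-time law that of $\bX_*/g_*$, driven by the same $W$. It obeys \eqref{eq:Y} with the constants $Q_*$ and $\kappa_*=g_*\lambda_*$.

Write $Q=\cos\theta$ with $\theta\in[0,\frac{\pi}{2})$, and decompose $\bY=q\be+\bY^\perp$ with $\bY^\perp\cdot\be=0$. Set
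\[
r=\sin\theta,\qquad q=Q/g,\qquad n=\norm{\bY^\perp}=r/g,\qquad v=n/q=\tan\theta .
\]
The quantities $r,n,v$ and $1/g$ all increase with $\theta$, so $\delta r,\delta n,\delta v$ and $\delta(1/g)$ have the same sign. Regard $n$ as a function of $v$. Our Lyapunov function is
\begin{equation}\label{eq:V}
V=\frac Aq+\Psi(v),\qquad A=nn_*-\bY^\perp\cdot\bY_*^\perp\ge0,\qquad
\Psi(v)=\int_{v_*}^v\big(n(u)-n_*\big)\,du\ge0 .
\end{equation}
For $t>0$, the variable $X_t$ has a density given $\xi$, so $r>0$. Hence $V$ is continuous at time zero and locally absolutely continuous afterwards.

\emph{Step 2: the derivative of $V$.} The noise cancels in $\bY-\bY_*$. With $D=\beta\,\EE[(Y-Y_*)(\sgn Y-\sgn Y_*)]$, we get
\[
\Big(\tfrac12\norm{\bY^\perp-\bY_*^\perp}^2\Big)'=\delta q\,\delta S-D-(\bY^\perp-\bY^\perp_*)\cdot(\kappa\bY^\perp-\kappa_*\bY^\perp_*).
\]
The quantity differentiated on the left is $A+(\delta n)^2/2$. The inner product on the right is $(\kappa+\kappa_*)A+\delta n\,(\kappa n-\kappa_*n_*)$. Therefore
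\begin{equation}\label{eq:A}
A'+(\kappa+\kappa_*)A+\delta n\,(n'+\kappa n-\kappa_*n_*)=\delta q\,\delta S-D .
\end{equation}
We have no control of the sign of $\kappa$, so we eliminate it using $q'=\alpha Q-S-\kappa q$. This gives
\[
A'+\kappa A=q\Big(\frac Aq\Big)'+g\Big(\alpha-\frac SQ\Big)A,\qquad
n'+\kappa n=qv'+\alpha r-Sv,\qquad\kappa_*n_*=\alpha r_*-S_*v_* .
\]
Substitute these in \eqref{eq:A}, and use $Sv-S_*v_*=S\,\delta v+v_*\delta S$. With $\zeta=\delta q+v_*\delta n$, the result is
\begin{equation}\label{eq:dV}
qV'=-\Big[g\Big(\alpha-\frac SQ\Big)+\kappa_*\Big]A-\alpha\,\delta n\,\delta r+S\,\delta n\,\delta v+(\zeta\,\delta S-D).
\end{equation}
When $\ell=0$, we have $S=S_*=0$ and $D\ge0$, so $V$ already decreases.

\emph{Step 3: the terms containing $S$.} Let $\bar\theta=(\theta+\theta_*)/2$. Then $|\delta r|=2\cos\bar\theta\,|\sin(\delta\theta/2)|$ and $\cos\bar\theta\ge\max\{Q_*/2,\,|\sin(\delta\theta/2)|\}$. Since $\delta v=\sin(\delta\theta)/(QQ_*)$, it follows that
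\begin{equation}\label{eq:trig}
|\delta v|\le\frac{2|\delta r|}{QQ_*^2},\qquad 1-\cos\delta\theta\le|\delta r| .
\end{equation}
Next, $Q_*\zeta=\cos(\delta\theta)/g-1/g_*$, so $Q_*|\zeta|\le|\delta(1/g)|+|\delta r|/g$. We bound the right side in two ways, using
\[
|\delta n|=r_*|\delta(1/g)|+\frac{|\delta r|}{g},\qquad
|\delta(1/g)|=\frac{g_0\omega(r+r_*)|\delta r|}{gg_*}\le\frac{2|\delta r|}{gQ_*^2}.
\]
These give $Q_*|\zeta|\le|\delta n|/r_*$ and $Q_*|\zeta|\le3|\delta r|/(gQ_*^2)$. Hence
\begin{equation}\label{eq:zeta}
\zeta^2\le\frac{3\,\delta n\,\delta r}{g\,r_*Q_*^4}.
\end{equation}

Let $\chi=\sgn Y-\sgn Y_*$. Then $\chi Y\ge0$, $\chi Y_*=-|\chi||Y_*|$ and $|\chi|\le2$. Given $\xi$, Lemma~\ref{lem:ball} applies to $Y_*$ with $h=\alpha Q_*\xi$. Thus
\[
\zeta\,\delta S-D=\beta\,\EE[\chi(\zeta\xi+Y_*-Y)]\le2\beta\,\EE(|\zeta\xi|-|Y_*|)_+
=2\beta\,\EE\int_0^{|\zeta\xi|}\PP(|Y_*|\le u\,|\,\xi)\,du\le\frac{3\sigma(\beta^2+\kappa_*)}{\alpha Q_*}\,\zeta^2 .
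\]
Since $\kappa_*\le\alpha g_0(1+\omega)$ and $g\ge g_0Q\sqrt{1+\omega}$, we have $(\beta^2+\kappa_*)/(\alpha g)\le M/Q$. Together with \eqref{eq:trig} and \eqref{eq:zeta}, this bounds the last two terms of \eqref{eq:dV} by
\[
\frac\sigma Q\Big(\frac2{Q_*^2}+\frac{9M}{Q_*^5r_*}\Big)\delta n\,\delta r\le\frac\alpha2\,\frac{Q_{\min}}{Q}\,\delta n\,\delta r\le\frac\alpha2\,\delta n\,\delta r .
\]
Also $S/Q\le\alpha/2$, so $qV'\le-\frac\alpha2(gA+\delta n\,\delta r)$. By \eqref{eq:trig}, $\Psi\le\delta n\,\delta v\le2\,\delta n\,\delta r/(gqQ_*^2)$. Therefore $V'\le-\alpha Q_*^2gV/4$. In the original time this reads
\begin{equation}\label{eq:decay}
V_t\le V_0\,e^{-\alpha Q_*^2t/4}.
\end{equation}

\emph{Step 4: a lower bound on $Q$.} Let $\hat v=\max(v_0,2v_*)$, where $v_0$ is the initial value of $v$. Then $\hat v\le2/(Q_0Q_*)$. Since $A/q\le2n_*v$ and $\Psi(v_0)\le\Psi(\hat v)+n_*v_*$, we have $V_0\le\Psi(\hat v)+3n_*\hat v$. For $v\ge2v_*$,
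\[
\frac n{n_*}\ge\frac r{r_*}\ge\frac2{\sqrt{4-3Q_*^2}}\ge1+\frac{Q_*^2}3 .
\]
So $\Psi(v)\ge\Psi(\hat v)+(v-\hat v)n_*Q_*^2/3$ for $v\ge\hat v$. Now $\Psi(v_t)\le V_0$ gives $v_t\le10\hat v/Q_*^2$, and hence $Q_t\ge1/(1+v_t)\ge Q_0Q_*^3/21$. By \eqref{eq:room}, $Q_t$ never reaches $Q_{\min}$, and \eqref{eq:decay} holds for all $t$.

Finally, $\norm{g\bY-g_*\bY_*}^2=(\delta Q)^2+(\delta r)^2+2gg_*A\le(\delta\theta)^2+2g_*V$. We have $\Psi\ge c(\delta\theta)^2$, because $|\delta n|\ge|\delta r|/g(1)\ge c|\delta\theta|$ and $dv/d\theta\ge1$. Since $V_0\le C/Q_0$ and $Q_*^2/8\ge\bar Q^2/9$, the bound \eqref{eq:rate} follows from \eqref{eq:decay}.
\end{IEEEproof}

\subsection{At and Below the Threshold}

Here the signal is arbitrary, so the terms containing $S$ need not be small. We use instead that neither a force nor extra noise can make a soft-thresholded diffusion more concentrated. The proof adapts Birnbaum's comparison of peakedness \cite{Birnbaum}.

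\begin{lemma}\label{lem:peak}
Let $h,\gamma,\gamma^0$ be deterministic continuous functions on $[0,u_1]$ with $\gamma\ge\gamma^0\ge0$. Suppose that
\[
dU=(h-\beta\sgn U)\,du+\sqrt{2\gamma}\,dW,\qquad dU^0=-\beta\sgn U^0\,du+\sqrt{2\gamma^0}\,dW^0,
\]
where $U_0$ is deterministic and $U_0^0=0$. Then $\Var U_{u_1}\ge\EE(U^0_{u_1})^2$.
\end{lemma}

\begin{IEEEproof}
For two random variables, write $Z\prec Z^0$ if $\PP(|Z-a|\le l)\le\PP(|Z^0|\le l)$ for all $a\in\R$ and $l\ge0$. This implies $\Var Z\ge\EE(Z^0)^2$. The relation is preserved by three operations.
\begin{enumerate}
\item Adding an independent variable to $Z$ alone. This follows by conditioning on that variable.
\item Adding an independent centered Gaussian $N$ to both. Indeed, $y\mapsto\PP(|y+N|\le l)$ is a mixture of indicators of centered intervals.
\item Soft thresholding both at a level $l'$. The preimage of an interval of length $2l$ has length at most $2l+2l'$, and the preimage of $[-l,l]$ is $[-l-l',l+l']$.
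\end{enumerate}
Discretize each equation with mesh $\epsilon$: add the increment of the force and the noise, then soft threshold at $\beta\epsilon$. The relation holds initially, so it holds for the two schemes at time $u_1$.

It remains to check that the schemes converge. Interpolate the first one as $\hat U=U_0+\int h+\int\sqrt{2\gamma}\,dW-\beta\int\chi$, where on each step $\chi$ is a subgradient of $|\cdot|$ at the value of $\hat U$ at the end of that step. Let $o_\epsilon$ be the largest oscillation of $\hat U$ on a step; it tends to zero almost surely. Monotonicity of the subgradient gives $\frac{d}{du}(\hat U-U)^2\le4\beta o_\epsilon$. Since also $|\hat U-U|\le2\beta u_1$, the scheme converges in $L^2$. The same argument applies to $U^0$.
\end{IEEEproof}

\begin{proposition}\label{prop:below}
Let $0<\omega\le\omega_c$ and $b=\tau\omega_c$. Let $P_b$ be the law with density proportional to $\exp(-(\beta|x|+bx^2/2)/g_0)$, and put $z_*(\pi)=(P_b\otimes\pi,0)$. Then $z_*(\pi)$ is a steady state, and $d(\Theta_tz,z_*(\pi))\to0$ uniformly over $z\in\Z$, where $\pi$ is the $\xi$-marginal of $z$.
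\end{proposition}

\begin{IEEEproof}
Since $m(b,g_0)=1$, the state $z_*(\pi)$ lies in $\Z$ and has $\lambda=g_0-R=b$ and $S=0$. So it is steady. Constants below do not depend on $z$. Note that $|\lambda_t|\le C$.

\emph{Step 1: a lower bound on $\int\lambda$.} Let $G_t=\exp\int_0^t\lambda_s\,ds$, and use the clock $u=\int_0^tG_s\,ds$. Then $U=GX$ satisfies
\[
dU=(\alpha Q\xi-\beta\sgn U)\,du+\sqrt{2g(Q)G}\,dW .
\]
Fix $b'\in(0,b)$. Let $(X'_t)_{t\in\R}$ be the stationary solution of $dX'=-(\beta\sgn X'+b'X')\,dt+\sqrt{2g_0}\,dB$. Define $U^0_u=e^{b't}X'_t$, where $b'u=e^{b't}$. This process starts from zero and solves the second equation of Lemma~\ref{lem:peak} with $\gamma^0=g_0b'u$. Its second moment is $(b'u)^2m(b',g_0)$.

As long as $G\ge b'u$, Lemma~\ref{lem:peak} applies conditionally on $(X_0,\xi)$ and gives
\[
G^2(1-Q^2)=\norm{G\bX-GQ\be}^2\ge\EE\Var(U\,|\,X_0,\xi)\ge(b'u)^2\,m(b',g_0).
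\]
Initially $G=1$ and $u=0$. Since $m(b',g_0)>1$, there can be no first time with $G=b'u$. Letting $b'\uparrow b$, we obtain, at all times,
\begin{equation}\label{eq:G}
G\sqrt{1-Q^2}\ge bu .
\end{equation}
In particular $du/dt\ge bu$, and so $G_t\ge ce^{bt}$. Restarting the solution at time $s$ gives $G_t/G_s\ge ce^{b(t-s)}$ for $t\ge s$.

\emph{Step 2: decay of $Q$.} Let $X^0$ solve \eqref{eq:sde} with the same $\lambda_t$, $g(Q_t)$ and $B$, but without the term $\alpha Q_t\xi$ and with $X^0_0=0$. It is symmetric and independent of $\xi$, so $\bX^0=(X^0,0)$ is orthogonal to $\be$. Since $\sgn$ is monotone, $G\norm{\bX-\bX^0}$ grows in $u$ at rate at most $\alpha|Q|$. Thus
\[
G|Q|\le G\norm{\bX-\bX^0}\le N:=1+\alpha\int_0^u|Q| .
\]
Let $y=N/(bu)$. By \eqref{eq:G}, $|Q|\le y/\sqrt{1+y^2}$. Since $\alpha\le b$,
\[
\frac{dy}{d\log u}=\frac\alpha b|Q|-y\le\frac y{\sqrt{1+y^2}}-y .
\]
The right side is negative and decreasing for $y>0$. At $t=1$ we have $y\le C$, and $d\log u/dt\ge b$. So $y$ and $Q$ tend to zero, uniformly in $z$.

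\emph{Step 3: convergence of the law.} Let $X_*$ be the stationary solution with law $P_b$, independent of $\xi$ and driven by the same $B$. Put $\bX_*=(X_*,0)$ and $a=\frac12\norm{\bX-\bX_*}^2$. Both vectors have norm one, and $\bX_*\cdot\be=0$. It\^o's formula and the monotonicity of $\sgn$ give
\[
\dot a\le\alpha Q^2-(\lambda+b)a+(\sqrt g-\sqrt{g_0})^2\le-\lambda a+CQ^2 .
\]
By Step~1, $a_t\le Ce^{-bt}+C\int_0^te^{-b(t-s)}Q_s^2\,ds$. By Step~2, this tends to zero uniformly.
\end{IEEEproof}

\begin{remark}
The uninformative steady state given in \cite{WL} is a Laplace law with second moment $\tau^4/(2\beta^2)$. For $\beta<\tau^2/\sqrt2$ this exceeds one, so it is not compatible with the normalization. The limit at low SNR is then $P_b$.
\end{remark}

\subsection{From the Limit Back to the Algorithm}

For $\omega>\omega_c$, call $(a,q)$ \emph{admissible} if $0<Ka<1$ and $q>\bar QKa/2$. By Proposition~\ref{prop:above}, $\Theta_tz\to z_*(\pi)$ uniformly on
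\[
\mathcal C(a,q)=\{z\in\Z:\ \ell\le a,\ Q\ge q\}
\]
for every admissible pair. Start from the state in which $x=\xi$ and $Q=1$. Uniform convergence and the continuity of $\Theta_t$ then show that $z_*(\pi)$ is continuous in $\pi$ on $\{K\ell<1\}$. Negative values of $Q$ are handled by the symmetry $x\mapsto-x$. We write $\pi^p$ for the empirical law of the entries of $\vxi$, which the algorithm does not change.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The statements about $z_*$ are Lemma~\ref{lem:exist} and Propositions~\ref{prop:above} and~\ref{prop:below}. It remains to prove \eqref{eq:main}.

In case (i), let $\mathcal C=\Z$. In case (ii), assume $Q_0>0$ and $\varepsilon<\bar Q/6$. Choose $a>\ell$ with $Ka<Q_0$, and let $\mathcal C=\mathcal C(a,\bar QQ_0/2)$. In both cases $z_0^p\in\mathcal C$ for large $p$. Moreover, every state with marginal $\pi^p$ within distance $2\varepsilon$ of $z_*(\pi^p)$ belongs to $\mathcal C$. Choose an integer $T\ge1$ such that every solution started in $\mathcal C$ is within $\varepsilon$ of its steady state at all times $t\ge T$.

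Apply Theorem~\ref{thm:finite} and the Markov property on each window $[jT,(j+2)T]$ with $0\le j\le e^{cp}$. For small $c$, a union bound shows that, outside probability $e^{-cp}$, in every window the algorithm stays within $\varepsilon$ of the solution started from $z^p_{jT}$. By induction on $j$, we then have $z_{jT}^p\in\mathcal C$ and
\[
d(z_t^p,z_*(\pi^p))\le2\varepsilon\qquad\text{for }t\in[(j+1)T,(j+2)T].
\]
Since $z_*(\pi^p)\to z_*(\pi)$, this gives $d(z_t^p,\Theta_tz_0)\le4\varepsilon$ for $T\le t\le e^{cp}$ and large $p$. For $t\le T$, the same bound follows from the first window and the continuity of $\Theta$. As $\varepsilon$ is arbitrary, \eqref{eq:main} follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:beyond}]
Given the current estimate $\vx$, let $\va^\perp$ be the component of the next noise vector $\va$ orthogonal to $\vx$. For fixed $\gamma_1,\gamma_2$, let $E(\gamma_1,\gamma_2)$ be the event that
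\[
c_k-\gamma_1\sqrt p\in[0,1],\qquad\va^T\vx/\sqrt p-\gamma_2\sqrt p\in[0,1],\qquad
\big|\norm{\va^\perp}^2-p\big|+|\vxi^T\va^\perp|\le p^{3/4}.
\]
The three conditions are independent. The conditional probability of the event is $\exp(-(\gamma_1^2+\gamma_2^2)p/2+o(p))$, uniformly in $\vx$ and $\vxi$. On it, $\vy=\gamma_1\sqrt\omega\,\vxi+\gamma_2\vx+\va^\perp+O(1)$ in Euclidean norm.

(a) On $E(0,1)$, we have $\widetilde\vx=(1+\tau)\vx+\tau\va^\perp+o(\sqrt p)$. One step therefore multiplies the cosine similarity by $(1+\tau)/\sqrt{(1+\tau)^2+\tau^2}<1$, up to an error $o(1)$. With probability tending to one, such a step occurs at some time in $[p,e^p]$. The cosine similarity cannot be close to $Q_*\neq0$ both before and after it.

(b) Since $S=0$, equation \eqref{eq:ode} gives $Q_t\equiv0$. Let $0<\gamma\le1$, and suppose that the current cosine similarity is $Q\ge0$. On $E(\gamma,\gamma)$, we have $\norm{\widetilde\vx}\le C\sqrt p$ and
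\[
\widetilde\vx^T\vxi/p=Q+\tau\gamma^2(1+\sqrt\omega\,Q)(\sqrt\omega+Q)+o(1).
\]
For $Q<0$ use $E(-\gamma,\gamma)$. So from any state, with probability $e^{-\gamma^2p+o(p)}$ or more, one step makes $|Q|\ge q(\gamma)$, where $q(\gamma)>0$ depends only on $\gamma,\tau,\omega$.

Take $\gamma^2<c/2$. With probability tending to one, such a step occurs before time $e^{cp/2}$. The pair $(a,q(\gamma))$ is admissible for small $a$, and $\int|\xi|\,d\pi^p\to0$. By Theorem~\ref{thm:finite} and the strong Markov property, $|Q^p|$ exceeds $\bar Q/2$ a bounded time later, with probability tending to one.

(c) As in Freidlin--Wentzell theory \cite{FW}, we compare the costs of leaving and of entering a set, here $\mathcal G=\{|Q|\ge\bar Q/2\}$. The pair $(1/(2K),\bar Q/2)$ is admissible. Hence there are an integer $T$ and $c_0>0$, depending only on $\tau,\beta,\omega$, with the following property. If $\int|\xi|\,d\pi^p\le1/(2K)$, the algorithm started in $\mathcal G$ is in $\mathcal G$ at time $T$, outside probability $e^{-c_0p}$.

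Take $\gamma=\min(1,\sqrt{c_0}/2)$ and $\ell_0=\min(1/2,q(\gamma))/K$. Then $(\ell_0,q(\gamma))$ is admissible. By the one-step bound in (b), there is an integer $j$ such that, from any state, the algorithm is in $\mathcal G$ at time $jT$ with probability at least $e^{-c_0p/2}$. So the probabilities $P_i=\PP(z^p_{ijT}\notin\mathcal G)$ satisfy
\[
P_{i+1}\le(1-e^{-c_0p/2})P_i+je^{-c_0p},\qquad\text{whence}\qquad\limsup_{i\to\infty}P_i\le je^{-c_0p/2}.
\]
Choose $T'$ so that all solutions started in $\mathcal G$ with $\ell\le\ell_0$ are within $\varepsilon/3$ of their steady states after time $T'$. For large $t$, apply Theorem~\ref{thm:finite} from a multiple of $jT$ in $[t-T'-jT,\,t-T']$. The continuity of $z_*(\pi)$ completes the proof.
\end{IEEEproof}

\section{Conclusion}

With one additional ODE, the scaling limit of Wang and Lu holds at every sparsity level. For soft thresholding, it remains accurate over exponentially many samples under the conditions of Theorem~\ref{thm:main}. For signals with $o(p)$ nonzero entries those conditions are necessary and sufficient in the Gaussian model, and the scalar equations \eqref{eq:wc} and \eqref{eq:Qbar} give the critical SNR and the final cosine similarity. Two questions remain open: the long-time dynamics when $\omega>\omega_c$ and $0<|Q_0|\le K\ell$, and the extension of Theorem~\ref{thm:main} to other penalties.

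\end{document}
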